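# How Much Logconcavity Is Needed to Learn Intersections of Halfspaces?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vempala's algorithm learns an intersection of $k$ halfspaces through the mean of a logconcave distribution on $\mathbf R^n$ in time $(nkl/\epsilon)^{O(l)}$, where $l$ is the dimension of the span of the normals. For isotropic inputs, its analysis uses logconcavity only for marginals of dimension at most $l+1$. We show that $l+1$ cannot be lowered to $l-4$. For each fixed $l\ge5$, we construct instances whose $(l-4)$-dimensional marginals are all logconcave, with $k$ and $1/\epsilon$ polynomial in $n$, and with statistical query complexity

$$2^{\Omega(\sqrt n)}.$$

Learning them in polynomial time would also give an efficient quantum algorithm for a worst-case lattice problem. If logconcavity is required only up to dimension $(l-15)/2$, then $\epsilon$ can be a constant depending on $l$.

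For arbitrary thresholds, fixed $l\ge3$ and constant error, we find the exact critical dimension when logconcavity is relaxed to exponential tails and $L^2$-bounded marginal densities. Dimension $l-1$ gives polynomial time, while at $l-2$ even weak learning is hard in the same two senses.

Categories and Subject Descriptors: F.2.0 [**Analysis of Algorithms and Problem Complexity**]; G.3 [**Probability and Statistics**]

General Terms: Theory

Additional Key Words and Phrases: Intersections of halfspaces, logconcave marginals, statistical queries, lower bounds

## 1. *Introduction*

We consider the problem of learning an unknown intersection of $k$ halfspaces in $\mathbf R^n$ from random, correctly labeled examples. The *rank* of the intersection is the dimension $l$ of the span of its normals. We ask what must be assumed about the input distribution for small rank to make the problem easy.

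Blum and Kannan [1997] learned a constant number of halfspaces under the uniform distribution on a ball. Vempala [2010] treated every logconcave distribution, provided the bounding hyperplanes contain its mean. His bound, $(nkl/\epsilon)^{O(l)}$, is polynomial in $n$, $k$ and $1/\epsilon$ for fixed rank, and he asked for an extension beyond logconcave distributions. Recently, Diakonikolas et al. [2026] removed the condition on the mean for constant $k$, in time $\mathrm{poly}(n)2^{\mathrm{polylog}(1/\epsilon)}$. They also assume logconcavity.

Vempala's proof suggests a particular extension. Call a distribution *$m$-wise logconcave* if its marginal on every $m$-dimensional subspace has a logconcave density. His main estimate [Vempala 2010, Theorem 4] concerns the polar cone of the positive examples. It is proved by projecting to the span of the normals and one more vector. The remaining estimates use lines and planes. So once the input is isotropic, the analysis needs only $(l+1)$-wise logconcavity.

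For one or two homogeneous halfspaces, the known analyses likewise use marginals of dimension two or three [Balcan and Long 2013; Klivans et al. 2009]. Some results assume nothing beyond bounds on such marginals [Diakonikolas et al. 2020]. One might therefore hope that marginals of some fixed dimension suffice for every rank.

We show that they do not. Our examples have the following features:

—The rank is constant, the labels are noiseless, and the hyperplanes pass through the mean.

—Every marginal of dimension $l-4$ is exactly logconcave.

—The lower bounds hold for improper learning.

The construction starts from a hard problem of rank three on a badly behaved distribution, and it must overcome two obstacles. First, logconcave marginals force mass all around the origin, and the labels of that mass would normally reveal the normals. However, a thin tube can be removed from a Gaussian without harming its low-dimensional marginals. We hide the positive region in this tube, so that the remaining mass is negative whatever the target.

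Second, the data placed in the tube must have smooth marginals. Adding isotropic noise destroys the labels unless the noise is tiny. We instead spread the data along a curved edge of the positive cone and add noise of unit size *tangent* to that edge. This preserves the labels, and because the tangent space turns, it smooths every marginal of sufficiently low dimension.

A *statistical query* (SQ) of tolerance $\tau$ returns, within $\tau$, the expectation of a $[-1,1]$-valued function of a labeled example [Kearns 1998]. A family of learning instances, defined for infinitely many $n$, is **hard at error $\epsilon$** if both of the following hold.

1. For some $c>0$ and all large $n$, no algorithm making $2^{c\sqrt n}$ queries of tolerance $2^{-c\sqrt n}$ achieves error at most $\epsilon$ with probability $2/3$ on every instance.
2. A $\mathrm{poly}(n)$-time algorithm achieving this from random examples would give a polynomial-time quantum algorithm for the lattice problem GapSVP, within some polynomial factor.

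A centered distribution is *2-isotropic* if its variance in every direction lies in $[1/2,2]$.

THEOREM 1. *Fix $l$ and $m\ge1$, and suppose that either*

(a) *$m\le l-4$ and $\epsilon=n^{-7l}$, or*

(b) *$m\le (l-15)/2$ and $\epsilon$ is a sufficiently small constant depending only on $l$.*

*Then there is a family of instances that is hard at error $\epsilon$ and has the following properties. Each distribution is origin-symmetric, 2-isotropic and $m$-wise logconcave. Each target is a rank-$l$ intersection of at most $n^{4l}$ homogeneous halfspaces.*

If the hyperplanes may miss the mean, we can rule out even weak learning, under a distribution known to the learner. Call an isotropic distribution *$m$-regular* with constant $C_0$ if $\mathsf E\,e^{|u\cdot x|/C_0}\le2$ for all unit $u$, and every $m$-dimensional marginal has a density of $L^2$ norm at most $C_0$. An isotropic $m$-wise logconcave distribution is $m$-regular with a constant depending only on $m$ [Lovász and Vempala 2007].

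THEOREM 2. *Fix $l\ge3$. For infinitely many $n$ there is an explicit isotropic distribution on $\mathbf R^n$ under which rank-$l$ intersections of at most $n^l$ halfspaces, with arbitrary thresholds, are hard at error $1/2-n^{-A}$ for every constant $A$. This distribution is*

(a) *$(l-2)$-regular, with a constant depending only on $l$;*

(b) *$m$-wise logconcave if $400m^2\le l-1$, or if $(l,m)$ is $(3,1)$, $(5,2)$ or $(9,6)$.*

Part (a) is best possible, as is the case $(3,1)$ of part (b).

THEOREM 3. *Fix $l\ge2$, $C_0$ and $\epsilon>0$. Rank-$l$ intersections of any number of halfspaces can be learned to error $\epsilon$ in time $\mathrm{poly}(n)$ under every $(l-1)$-regular distribution with constant $C_0$.*

The closest earlier lower bounds are those of Klivans and Sherstov [2009] and Tiegel [2024]; see also Daniely and Vardi [2021]. We take from the first two the device of turning a union of intervals in a hidden direction into an intersection of halfspaces in quadratic features. This already gives hardness at constant rank, but on distributions that are not even 1-wise logconcave. Our periodic source problem comes from Bruna et al. [2021]. The new part is making all low-dimensional marginals logconcave while keeping the problem hard. Theorem 3 follows the polynomial approximation approach of Kalai et al. [2008] and Kane et al. [2013].

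### 1.1. PRELIMINARIES.

Constants $c,C>0$, and those implicit in $O(\cdot)$, may depend on $l$. The parameter $d$ is large, and *negligible* means at most $2^{-cd}$. We write $\gamma$ for the standard Gaussian density in any dimension. The Euclidean or Frobenius norm is $|\cdot|$, and the operator norm is $\|\cdot\|$. Algorithms use real arithmetic, and a polynomial-time learner must output a hypothesis that can be evaluated in polynomial time. We use freely that linear images, convolutions and weak limits of logconcave distributions are logconcave.

The following is Corollary 3.2 of Bruna et al. [2021], specialized and rescaled.

FACT 1. *Fix $A>0$. Let $v$ be a hidden uniform unit vector in $\mathbf R^d$. Consider samples $(g,\ d\,v\cdot g+e \bmod 1)$ with $g\sim N(0,I_d)$ and $e\sim N(0,d^{-2A})$. Suppose a polynomial-time algorithm distinguishes these, with constant advantage, from samples whose second entry is uniform and independent of $g$. Then GapSVP within some polynomial factor has a polynomial-time quantum algorithm.*

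Fix $M\ge1$. Let $T_+,T_-\subset\mathbf R^M$ be disjoint $\mathbf Z^M$-periodic sets occupying equal fractions of the unit cube, each at least $1/4$. Assume that their boundaries in the cube lie in finitely many spheres.

For a unit vector $v\in\mathbf R^d$, define the *source distribution* $\mathcal S_v$ as follows. Draw a $d\times M$ standard Gaussian matrix $G$ conditioned on $dG^Tv\in T_+\cup T_-$. Label it by the sign $y$ for which $dG^Tv\in T_y$.

LEMMA 1.

(a) *No algorithm making $2^{d/100}$ queries of tolerance $2^{-d/100}$ finds, with probability $2/3$ for every $v$, a predictor with error below $1/2-2^{-d/100}$ on $\mathcal S_v$.*

(b) *A polynomial-time learner with error $1/2-d^{-O(1)}$ on every $\mathcal S_v$ implies the conclusion of Fact 1.*

*Both parts allow randomized predictors.*

PROOF. Part (a) is the usual correlation argument [Feldman et al. 2017]. Let $\mathcal S_0$ be the law of a Gaussian $G$ with an independent fair label. Put $h_v=d\mathcal S_v/d\mathcal S_0-1$. Random choice gives $\lfloor2^{d/20}\rfloor$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value.

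For two of these vectors, $(dG^Tv,dG^Tv')$ has covariance at least $(d^2/2)I$ under $\mathcal S_0$. By Poisson summation, its density modulo $\mathbf Z^{2M}$ is within $2^{-d}$ of $1$. Hence $|h_v|\le4$ and $\mathsf E_0h_vh_{v'}=O(2^{-d})$. The Gram matrix of the $h_v$ therefore has norm at most $17$, and every query $q$ satisfies

$$\sum_v(\mathsf E_vq-\mathsf E_0q)^2\le17.$$

Answer all queries according to $\mathcal S_0$. Count the correlation of the final predictor with $y$ as one more query; its value under $\mathcal S_0$ is zero. Each answer is within the tolerance for all but $17\cdot2^{d/50}$ of the vectors. So for every choice of the algorithm's random bits, all answers are valid for a $1-o(1)$ fraction of the vectors. This proves (a).

For (b), group $M$ samples from Fact 1 into a matrix $G$ and a point $z\in(\mathbf R/\mathbf Z)^M$. Output $(G,y)$ if $z\in T_y$, and discard the group if $z$ lies in neither set. In the uniform case this produces $\mathcal S_0$. In the other case it produces $\mathcal S_v$ up to total variation distance $O(d^{-A})$. Choose $A$ so that this distance times the learner's sample size is $o(1)$. Running the learner and testing its hypothesis on fresh examples then distinguishes the two cases. □

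## 2. *The Construction*

We describe the instances of Theorem 1. The source has $M=1$, so an example is a vector $g\in\mathbf R^d$. We take

$$T_-=\{t:\mathrm{dist}(t,\mathbf Z)\le1/8\},\qquad T_+=\{t:\mathrm{dist}(t,\mathbf Z)\ge3/8\}.$$

Let $N=1+d+d^2$ and $b=(1,v,v\otimes v)\in\mathbf R^N$. Let $\Phi(g)$ be the $3\times N$ matrix with rows $(1,0,0)$, $(0,g,0)$ and $(0,0,g\otimes g)$, divided by $1+|g|^2$. Then $|b|^2=3$ and $|\Phi(g)|\le1$.

For $p\in\mathbf Z/d$ with $|p|\le d$, put $\kappa_p=(p^2-\frac1{16d^2},-2p,1)$. Then $|\kappa_p|=O(d^2)$ and

$$\kappa_p\cdot\Phi(g)b=\frac{(v\cdot g-p)^2-1/(16d^2)}{1+|g|^2}.\tag{1}$$

Let $J=l-4$, and define

$$\lambda_j=(1,j,j^2+1)^T\quad(1\le j\le J),\qquad q(u)=\sum_{j}\lambda_ju_j^2\quad(u\in\mathbf R^J).$$

Any three of the $\lambda_j$ are linearly independent, and $0<\kappa_p\cdot\lambda_j=O(d^2)$.

A point of $\mathbf R^n$ is written

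$$x=(s,\zeta,t,Y,Z)\in\mathbf R\times\mathbf R^J\times\mathbf R^3\times\mathbf R^{J\times N}\times\mathbf R^{3\times N}.$$

Thus $n=l+(l-1)N=\Theta(d^2)$. We write $x'=(\zeta,t)\in\mathbf R^{l-1}$, and $Y_j$ for the $j$th row of $Y$.

Set $\delta=d^{-7}$, $\sigma=d^{-13}$ and $R=2+\sum_j|\lambda_j|$. Fix a smooth radial function $\chi:\mathbf R^{l-1}\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. The analysis will determine $\rho,a,\theta$ and $\eta$.

> **Hidden Cone**
>
> Input: A unit vector $v\in\mathbf R^d$.
> Output: A distribution $\mathcal D_v$ and a positive region $P_v$.
>
> (1) **Lift.** Draw $g$ from the source. Independently, draw $s$ and $u_1,\dots,u_J$ from fixed $C^\infty$ densities on $\mathbf R$, supported in $[1,2]$ and $[-1,1]$ respectively. Draw standard Gaussians $Y\in\mathbf R^{J\times N}$ and $W\in\mathbf R^n$. Put
> $$X_0=\Big(s,\ su,\ sq(u),\ Y,\ \Phi(g)+2\sum_ju_j\lambda_jY_j\Big),\qquad X=X_0+\sigma W.$$
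>
> (2) **Remove a tube.** Let $\nu$ be the measure with density $\gamma(x)(1-\chi(x'/\rho))$.
>
> (3) **Mix.** Let $H$ be $\eta$ times the law of $\pm\theta X$, with a fair sign. Let $\mathcal D_v$ be the normalized restriction of $\nu+H$ to the slab $\{|s|\le a\}$.
>
> (4) **Build a cone.** Let $K\subset\mathbf R^l$ consist of the points $(s,\zeta,t)$ such that $|\zeta_j|\le Rs$ and $|t_i|\le Rs$ for all $i,j$, and
> $$F_{p,z}(s,\zeta,t):=\kappa_p\cdot\Big(t-\sum_j\lambda_j(2z_j\zeta_j-z_j^2s)\Big)\ge0$$
> for all $p$ as above and all $z\in(\delta\mathbf Z)^J\cap[-2,2]^J$.
>
> (5) **Tilt.** Put $L_vx=(s,\ \zeta+\delta Yb,\ t+\delta Zb)$ and $P_v=\{x:L_vx\in K\}$.

The region $P_v$ has rank $l$. It is an intersection of $O(d^{2+7J})\le n^{4l}$ homogeneous halfspaces. Steps 1–3 use $v$ only through the source example $g$.

## 3. *Analysis*

We first check that lifting preserves labels. Next we determine what can be added to $\nu$ without losing logconcave marginals, and show that the lifted data qualifies. The three theorems are then proved in turn.

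### 3.1. PRESERVING THE LABELS.

LEMMA 2. *Let $(g,y)\sim\mathcal S_v$. Except with negligible probability, $-X\notin P_v$, and $X\in P_v$ if and only if $y=+$.*

PROOF. Put $w=Yb$. The vectors $w$ and $L_vW$ are centered Gaussians of bounded dimension and covariance. So we may assume $|g|^2\le2d$, $|w|^2\le d$ and $|L_vW|^2\le d$. Then $L_vX=s(1,u,q(u))+o(1)$. Hence $L_vX$ satisfies the constraints involving $R$, and $-L_vX$ violates them.

For $s>0$, completing the square gives

$$F_{p,z}(s,\zeta,t)=\kappa_p\cdot\Big(t-\frac{q(\zeta)}s\Big)+s\sum_j(\kappa_p\cdot\lambda_j)\Big(\frac{\zeta_j}s-z_j\Big)^2.\tag{2}$$

At the point $L_vX_0$, we have

$$\zeta=su+\delta w,\qquad t=sq(u)+\delta\Phi(g) b+2\delta\sum_j\lambda_ju_jw_j.$$

The terms linear in $w$ cancel, leaving

$$t-q(\zeta)/s=\delta\Phi(g)b-\delta^2q(w)/s.$$

The last term contributes $O(\delta^2d^3)=O(d^{-11})$ to (2). Replacing $X_0$ by $X$ changes $F_{p,z}$ by $O(\sigma d^{5/2})=O(d^{-21/2})$. Thus, uniformly in $p$ and $z$,

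$$F_{p,z}(L_vX)=\delta\,\kappa_p\cdot\Phi(g)b+\Sigma_{p,z}+o(d^{-10}),$$

where $\Sigma_{p,z}\ge0$ is the second term of (2) at $L_vX_0$.

If $y=+$, then (1) is at least $cd^{-3}$ for every $p$. So every $F_{p,z}(L_vX)$ is positive.

If $y=-$, take $p$ nearest to $v\cdot g$ and $z$ nearest to $\zeta/s$. Then (1) is at most $-cd^{-3}$, while $\Sigma_{p,z}=O(d^2\delta^2)=O(d^{-12})$. So $F_{p,z}(L_vX)<0$. □

### 3.2. HIDING THE TUBE.

For a twice continuously differentiable function $r$, let $\|r\|_{C^2}$ be the supremum of $\max(|r|,|\nabla r|,\|\nabla^2r\|)$.

LEMMA 3. *There is a constant $\rho>0$ with the following property. Let $m\le l-4$. Let $H$ be a finite measure, each of whose $(m+1)$-dimensional marginals has a density $\gamma r$ with $\|r\|_{C^2}\le1/20$. Then for every $a>0$, the normalized restriction of $\nu+H$ to $\{|s|\le a\}$ is $m$-wise logconcave.*

PROOF. Every $m$-dimensional subspace lies in a space $E$ spanned by the $s$-axis and an $m$-dimensional subspace $E'$ orthogonal to that axis. It suffices to treat the marginal on $E$.

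The marginal of $\nu$ on $E$ has density $\gamma\cdot(1-e)$, where $e$ depends only on the component $u\in E'$:

$$e(u)=\mathsf E\,\chi\big((u'+\Xi')/\rho\big).$$

Here $\Xi$ is a standard Gaussian in $E^\perp$, and a prime denotes the $x'$-part.

Since $l-1-m\ge3$, the $x'$-space contains a three-dimensional subspace orthogonal to $E$. The projection of $u'+\Xi'$ to this subspace is a standard Gaussian that does not depend on $u$. The integrand and its derivatives in $u$ vanish unless this projection has length at most $2\rho$, an event of probability $O(\rho^3)$. So the derivatives of $e$ of order $i\le2$ are $O(\rho^{3-i})$, uniformly in $E$. Choose $\rho\le1/2$ so that $\|e\|_{C^2}\le1/20$.

The marginal of $\nu+H$ is then $\gamma f$ with $f=1-e+r\ge9/10$ and $\|\nabla^2f\|\le1/10$. Therefore

$$\nabla^2\log(\gamma f)\preceq-I+\nabla^2f/f\prec0.$$

Because $E$ contains the $s$-axis, restricting to the slab multiplies this density by the indicator of a convex set. □

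### 3.3. SMOOTHNESS OF THE LIFTED DATA.

The noise $\sigma W$ provides enough smoothness for part (a) of Theorem 1. For part (b), we need a bound that is independent of $d$.

LEMMA 4. *Suppose $J\ge3$. For every fixed $g$ and every $\xi\in\mathbf R^n$,*

$$|\mathsf E\,e^{i\xi\cdot X_0}|\le C(1+|\xi|)^{-(J-2)/2}.$$

PROOF. Write $\xi=(\xi_0,\alpha,\beta,U,\Omega)$. We may assume that $\Lambda=|\xi|$ is large. Integrating out $Y$ shows that the left side equals

$$\Big|\mathsf E\,e^{i\psi(s,u)}\prod_jA_j(u_j)\Big|,$$

where

$$\psi=s\big(\xi_0+\alpha\cdot u+\beta\cdot q(u)\big),\qquad A_j(u_j)=\exp\big(-\tfrac12|U_j+2u_j\lambda_j^T\Omega|^2\big).$$

Any three of the $\lambda_j$ form a basis. So $|\lambda_j\cdot\beta|\ge c|\beta|$ for all but at most two indices $j$. Likewise, $|\lambda_j^T\Omega|\ge c|\Omega|$ for all but at most two. For fixed $s$, the expectation factors over $j$, and each factor has modulus at most $1$. Let $c_1$ be a small constant.

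*Case 1: $|\beta|\ge c_1\Lambda$.* In at least $J-2$ factors, the phase has second derivative at least $c\Lambda$ in absolute value. Each $A_j$ is unimodal with values in $[0,1]$, so its product with the density of $u_j$ has total variation $O(1)$. Van der Corput's lemma [Stein 1993, Chapter VIII] states that

$$\Big|\int e^{i\psi}f\Big|\le C(\min|\psi''|)^{-1/2}\int|f'|$$

for smooth, compactly supported $f$. So each of these factors is $O(\Lambda^{-1/2})$.

*Case 2: $|\Omega|\ge\sqrt\Lambda$.* At least $J-2$ factors are bounded by $\mathsf EA_j\le C/|\lambda_j^T\Omega|=O(\Lambda^{-1/2})$.

*Case 3: $|\Omega|<\sqrt\Lambda$ and $|U|\ge c_1\Lambda$.* Some $A_j$ is at most $e^{-c\Lambda^2}$ throughout $[-1,1]$.

*Case 4: none of the above.* Now $|(\xi_0,\alpha)|\ge\Lambda/2$. If some $|\alpha_j|\ge\Lambda/(8J)$, then for small $c_1$,

$$|\partial\psi/\partial u_j|=s\,|\alpha_j+2u_j\lambda_j\cdot\beta|\ge c\Lambda$$

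on the whole support. Otherwise $\sum_j|\alpha_j|\le\Lambda/8$ and $|\xi_0|\ge3\Lambda/8$, so $|\partial\psi/\partial s|\ge c\Lambda$ on the whole support.

All derivatives of $\psi$ are $O(\Lambda)$. Since $|\Omega|<\sqrt\Lambda$, the derivative of $A_j$ of order $i$ is $O(\Lambda^{i/2})$. Integrating by parts $J$ times in the variable just found gives the bound $O(\Lambda^{-J/2})$. □

For $m\le l-4$, define $\Gamma=1$ if $l\ge2m+15$, and $\Gamma=\sigma^{-(m+4)}$ otherwise.

LEMMA 5. *For every sufficiently small constant $\theta>0$, each $(m+1)$-dimensional marginal of $\theta X$ has a density $\gamma r$ with $\|r\|_{C^2}\le C_\theta\Gamma$.*

PROOF. By averaging, it suffices to prove this for fixed $g$. Let $h$ be the density of the marginal of $X$ on a subspace $E$ of dimension $m+1$. By Fourier inversion, its derivatives of order at most three are bounded by

$$C\int_E(1+|\xi|)^3\,|\mathsf Ee^{i\xi\cdot X_0}|\,e^{-\sigma^2|\xi|^2/2}\,d\xi.$$

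This is always $O(\sigma^{-(m+4)})$. If $l\ge2m+15$, then $(J-2)/2>m+4$, and it is $O(1)$ by Lemma 4. In both cases it is $O(\Gamma)$.

We next obtain decay. Given $s$ and $u$, the vector $X$ is Gaussian, with mean of length $O(1)$ and covariance of operator norm $O(1)$. So $h$ gives mass at most $Ce^{-c|x|^2}$ to the unit ball around any $x\in E$.

Put $\varrho=e^{-c|x|^2/(m+4)}$, and let $T$ be the second-order Taylor polynomial of $h$ at $x$. Since $h\ge0$, the average of $|T|$ over the ball of radius $\varrho$ around $x$ is at most

$$C\big(e^{-c|x|^2}\varrho^{-(m+1)}+\Gamma\varrho^3\big)=O(\Gamma\varrho^3).$$

Rescale this ball to the unit ball, and use the equivalence of norms on quadratic polynomials. It follows that the derivatives of $h$ at $x$ of order $i\le2$ are $O(\Gamma\varrho^{3-i})=O(\Gamma\varrho)$.

For small $\theta$, the marginal density of $\theta X$ and its first two derivatives are therefore at most $C_\theta\Gamma e^{-|x|^2}$. Dividing the density by $\gamma$ and applying the product rule proves the lemma. □

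### 3.4. PROOF OF THEOREM 1.

Take $\rho$ from Lemma 3 and set $a=\rho/(2lR)$. Take $\theta\le a/3$ as in Lemma 5. Set $\eta=c/\Gamma$ for a small constant $c$.

By those two lemmas, $\mathcal D_v$ is $m$-wise logconcave. It is origin-symmetric by construction. It is a mixture of three parts, each conditioned on the slab: the background $\nu$, the law of $\theta X$, and the law of $-\theta X$. For the last two, the conditioning removes negligible mass. Their total weight is $\eta'=\Theta(\eta)$. This weight does not depend on $v$, because the first coordinate of $X$ does not involve $g$.

The background has diagonal covariance. Its variances outside the $s$-coordinate lie in $[0.9,1.1]$, and its variance in that coordinate is a positive constant. The other two parts have bounded second moments. So for small $c$, rescaling the $s$-coordinate by a fixed constant makes $\mathcal D_v$ 2-isotropic. This change of coordinates affects none of the other claims, and we suppress it.

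A background point satisfies $|x'|\ge\rho$ and $|s|\le a$. If it lies in $P_v$, then

$$|x'+\delta(Yb,Zb)|\le lRa=\rho/2.$$

This forces $|(Yb,Zb)|\ge\rho/(2\delta)$. Under the background, $(Yb,Zb)\sim N(0,3I_{l-1})$. So background points are negative except with negligible probability.

Given a source example $(g,y)$, we now generate a labeled point of $\mathbf R^n$:

—With probability $1-\eta'$, output a background point labeled negative.

—With probability $\eta'/2$, output $-\theta X$ labeled negative.

—With probability $\eta'/2$, output $\theta X$ labeled $y$.

In each case we condition on the slab. This procedure is efficient and does not use $v$. By Lemma 2 and the preceding paragraph, its output is within negligible total variation distance of $\mathcal D_v$ labeled by $P_v$.

Thus polynomially many examples can be simulated from $\mathcal S_v$. For small $c'>0$, a query of tolerance $2^{-c'd}$ can also be answered by one query to $\mathcal S_v$ with half that tolerance.

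Suppose that a hypothesis $f$ has error at most $\eta'/10$ on $\mathcal D_v$. Then the randomized predictor $g\mapsto f(\theta X)$ has error at most $1/5+o(1)$ on $\mathcal S_v$. Since $d=\Theta(\sqrt n)$, Lemma 1 shows that the family is hard at error $\eta'/10$.

In case (a), $\eta'/10\ge cd^{-13l}\ge n^{-7l}$. In case (b), $\Gamma=1$, so $\eta'$ is bounded below by a positive constant. □

### 3.5. PROOF OF THEOREM 2.

Let $M=l-1$, and let $G$ be a $d\times M$ standard Gaussian matrix. The distribution is that of $(G,GG^T)$, in the space of pairs $(G,S)$ with $S$ symmetric. Its distinct coordinates are uncorrelated, so centering and scaling each one makes it isotropic. Again $n=\Theta(d^2)$.

Choose $r$ so that the open $r$-neighborhood $T_-$ of $\mathbf Z^M$ occupies half of the unit cube. Let $T_+$ be its complement. The target is the intersection of the halfspaces

$$v^TSv-2p\cdot G^Tv+|p|^2\ge r^2/d^2,\qquad p\in\mathbf Z^M/d,\quad|p|\le d.$$

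There are at most $n^l$ of them, and the rank is $M+1=l$. When $S=GG^T$, the left side is $|G^Tv-p|^2$. The label therefore agrees with that of $\mathcal S_v$ whenever $|G^Tv|\le d/2$, which fails with negligible probability. Lemma 1 gives the claimed hardness.

It remains to examine the marginals. Call a random vector $Q\in\mathbf R^m$ *quadratic* if

$$\xi\cdot Q=\mathrm{tr}(G^TAG)+\langle B,G\rangle+\xi\cdot Q_0,$$

where $Q_0$ is fixed, and the symmetric matrix $A$ and the matrix $B$ depend linearly on $\xi$. Every marginal of our distribution is quadratic and isotropic. Isotropy gives

$$2M|A|^2+|B|^2=|\xi|^2.$$

Put $V=(I-2iA)^{-1}$. The characteristic function $\phi$ of an isotropic quadratic vector satisfies

$$\log\phi(\xi)=-\frac M2\mathrm{tr}\big(\log(I-2iA)+2iA\big)-\frac12\mathrm{tr}(B^TVB).\tag{3}$$

Since $\mathrm{Re}\,V=(I+4A^2)^{-1}$,

$$\frac{|\xi|^2}2\ge-\log|\phi|\ge\frac M4\log(1+4|A|^2)+\frac{|B|^2}{2(1+4|A|^2)}\ge\frac M4\log\Big(1+\frac{2|\xi|^2}M\Big).$$

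The last step uses concavity of the logarithm. Thus

$$e^{-|\xi|^2/2}\le|\phi(\xi)|\le w(\xi):=(1+2|\xi|^2/M)^{-M/4}.\tag{4}$$

The function $w^2$ is integrable on $\mathbf R^{M-1}$, so Plancherel's theorem gives the $L^2$ bound in part (a). The tail bound is the standard one for Gaussian polynomials of degree two. Part (b) follows from the next two lemmas.

The first uses the classical combination of exponential tilting and Fourier inversion. Barvinok and Rudelson [2022] estimate a related Fourier integral to solve systems of quadratic equations.

LEMMA 6. *If $M\ge400m^2$, every quadratic vector in $\mathbf R^m$ with nonsingular covariance has a logconcave density.*

PROOF. By (4), the density $f$ is $C^2$. We first show that $f>0$ and $\nabla^2f\preceq0$ at the mean. We may assume isotropy. By Fourier inversion, it is enough to show that

$$I_j=(2\pi)^{-m/2}\int(e\cdot\xi)^j\,\mathrm{Re}\,\phi(\xi)\,d\xi>0$$

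for $j=0,2$ and every unit vector $e$.

Let $\psi$ be the imaginary part of (3). Its derivative along a unit vector with matrices $A',B'$ is

$$M\,\mathrm{tr}\big((\mathrm{Re}\,V-I)A'\big)-\mathrm{tr}\big(B'^T(\mathrm{Im}\,V)B\big)-\mathrm{Re}\,\mathrm{tr}(B^TVA'VB).$$

The trace norm of $\mathrm{Re}\,V-I$ is at most $4|A|^2$. Also $\|\mathrm{Im}\,V\|\le2|A|$, $\|V\|\le1$, $|A'|\le(2M)^{-1/2}$ and $|B'|\le1$. Hence

$$|\nabla\psi|\le5|\xi|^2/\sqrt{2M}\le4|\xi|^2/\sqrt M.$$

Since $\psi$ is odd, the Gaussian Poincaré inequality gives $\int\psi^2\gamma\le16m(m+2)/M\le0.12$. By Cauchy–Schwarz, $\int(e\cdot\xi)^j|\psi|\gamma\le0.6$.

Next, $w(\xi)=\mathsf Ee^{-T|\xi|^2/2}$, where $T$ is a gamma variable of shape $M/4$ and mean $1$. So

$$(2\pi)^{-m/2}\int(e\cdot\xi)^jw=\mathsf ET^{-(m+j)/2}\le\mathsf ET^{-(m+2)}=\prod_{i=1}^{m+2}\Big(1-\frac{4i}M\Big)^{-1}\le1.1.$$

By (4), $\mathrm{Re}\,\phi\ge(2-|\psi|)e^{-|\xi|^2/2}-w$. Therefore $I_j\ge2-0.6-1.1>0$.

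We now move the mean. The expectation $\mathsf Ee^{z\cdot Q}$ is finite exactly on the open set where $I-2A(z)\succ0$. For an exponential family with open parameter domain, the means fill the interior of the convex hull of the support [Barndorff-Nielsen 1978, Theorem 9.2].

Under the tilt by $e^{z\cdot Q}$, the matrix $G$ has the law of $G_0+(I-2A(z))^{-1/2}G$ for a fixed matrix $G_0$. So the tilted vector is again quadratic, and the first part of the proof applies to it. Tilting does not change $\nabla^2\log f$. Hence $f>0$ and $\nabla^2\log f\preceq0$ throughout the interior of the convex hull of the support. □

LEMMA 7. *Every quadratic vector in $\mathbf R^m$ is logconcave if $(M,m)$ is $(2,1)$, $(4,2)$ or $(8,6)$.*

PROOF. In the first case, diagonalize $A$. Then $Q$ is a sum of a Gaussian and independent multiples of noncentral $\chi^2$ variables with two degrees of freedom. These variables have densities proportional to

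$$e^{-t/2}I_0(\sqrt{\lambda t})=e^{-t/2}\prod_i(1+\lambda t/j_i^2),\qquad t\ge0,$$

where $I_0$ now denotes the modified Bessel function and the $j_i$ are the positive zeros of $J_0$. Each such density is logconcave.

In the other cases, let $f$ be the density of $Q+N(0,\tau I)$. Let $Q'$ be computed from an independent copy $G'$ of $G$. Then

$$f(x+z)f(x-z)=(2\pi\tau)^{-m}\,\mathsf E\Big[e^{-|2x-(Q+Q')|^2/4\tau}\,e^{-|2z-(Q-Q')|^2/4\tau}\Big].$$

Condition on $G+G'$, and put $\Delta=G-G'$. The sum $Q+Q'$ depends only on $\Delta\Delta^T$, while $Q-Q'$ is linear in $\Delta$.

Multiplication by a unit quaternion or octonion $\omega\in S^{M-1}$ is an orthogonal matrix $O(\omega)$ that depends linearly on $\omega$. Replace $\Delta$ by $\Delta O(\omega)$ with $\omega$ uniform. This preserves its law and leaves the first factor unchanged.

For fixed $\Delta$, the difference $Q-Q'$ is now a linear image of $\omega$ of rank at most $M-2$. By Archimedes' theorem, the projection of $\omega$ to $M-2$ dimensions is uniform on a ball. The average of the second factor over $\omega$ is therefore an even logconcave function of $z$, and is largest at $z=0$.

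Thus $f(x+z)f(x-z)\le f(x)^2$. Since $f$ is continuous, it is logconcave. Letting $\tau\to0$ finishes the proof. □

### 3.6. PROOF OF THEOREM 3.

Let $\mathcal R$ be the set of $(l-1)$-regular distributions on $\mathbf R^l$ with constant $C_0$. It contains the marginal of the input on the span of the normals.

We claim that for every $\epsilon'>0$ there is a degree $D$ with the following property. For every $\mu\in\mathcal R$ and every closed convex $K\subset\mathbf R^l$, some polynomial $p$ of degree at most $D$ satisfies $\int(1_K-p)^2d\mu\le\epsilon'^2$. Given such approximations, polynomial regression learns to error $O(\epsilon')$ in time $\mathrm{poly}(n^D,1/\epsilon')$ [Kalai et al. 2008]. So the claim implies the theorem.

Let $X,X'$ be independent samples from $\mu\in\mathcal R$. Let $\pi$ be the projection to a uniformly random hyperplane. The $L^2$ bound and Cauchy–Schwarz give

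$$\mathsf P(|\pi(X-X')|\le t)\le CC_0^2\,t^{l-1}.$$

For fixed $x\ne0$ and $t<|x|$, we have $\mathsf P(|\pi x|\le t)\ge c(t/|x|)^{l-1}$. Letting $t\to0$, Fatou's lemma gives

$$\mathsf E|X-X'|^{-(l-1)}\le CC_0^2.\tag{5}$$

A measure for which this expectation is finite gives zero mass to every set of finite $(l-1)$-dimensional Hausdorff measure [Mattila 1995, Theorem 8.7]. In particular, it gives zero mass to the boundary of every convex set.

Suppose the claim fails, and let $(\mu_j,K_j)$ be a counterexample for degree $j$. By tightness and Blaschke selection, we may pass to a subsequence along which $\mu_j\to\mu$ weakly and $K_j$ converges locally to a closed convex set $K$, possibly empty. On each compact set disjoint from $\partial K$, we then have $1_{K_j}=1_K$ for all large $j$.

By lower semicontinuity, $\mu$ satisfies (5) and has an exponential moment. So $\mu(\partial K)=0$, and polynomials are dense in $L^2(\mu)$. Choose $p$ with $\int(1_K-p)^2d\mu<\epsilon'^2$. The uniform tail bound gives uniform integrability, and hence

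$$\int(1_{K_j}-p)^2d\mu_j\longrightarrow\int(1_K-p)^2d\mu<\epsilon'^2.$$

For large $j\ge\deg p$, this contradicts the choice of $(\mu_j,K_j)$. □

## 4. *Discussion*

For halfspaces through the mean, the dimension $l+1$ used in Vempala's analysis can be lowered by at most four if the complexity is to stay polynomial in $n$, $k$ and $1/\epsilon$. This holds unconditionally for statistical query algorithms, and for all algorithms if GapSVP is quantumly hard within every polynomial factor. We do not settle the values $l-3\le m\le l$. At constant error, Theorems 1(b) and 3 leave a gap of about a factor of two for logconcave marginals. Our instances use polynomially many halfspaces, and it remains open whether a similar threshold exists for constant $k$.
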